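\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theor}{Theorem}[section]
\newtheorem{cor}[theor]{Corollary}
\newtheorem{lem}[theor]{Lemma}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bG{\mathbb{G}}
\def\one{\mathbf{1}}
\def\OP{O_{\mathbb{P}}}
\def\eps{\varepsilon}
\def\wh{\widehat}

\begin{document}

\title{Modified current status data under dependent censoring:\\ an efficient product-limit estimator and the exact minimax risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the modified current status model, a lifetime that ends before the inspection time is recorded exactly with probability $p$. In all other cases only the inspection time and the status are recorded. The existing methods require the two times to be independent. We let them be linked by an Archimedean copula whose generator is an unknown function, and we leave both margins unspecified. For $p=1$, which is ordinary right-censoring, the law of the lifetime is then not identified. We show that for every $0<p<1$ it can be estimated at the rate $\sqrt{\log n/n}$ by an explicit product-limit estimator. The estimator has a Gaussian limit with an explicit covariance, and it is locally asymptotically minimax: for each finite order of smoothness, neither the logarithm nor the constant can be improved. With right-censored data, even exact knowledge of the censoring law would leave a polynomial loss in the rate. As an application we obtain asymptotically normal estimators in Cox's model with discrete covariates, when the dependence is unknown and varies with the covariates.
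\end{abstract}

\section{Introduction}

Lifetime data often mix exact observations with observations that only tell on which side of an inspection time the event lies. In a survey on the age at some event, for instance, a respondent may give that age, may say that the event has not yet occurred, or may say that it occurred at a forgotten age. Patilea \& Rolin (2006) described such data by a lifetime $T$, an inspection (or censoring) time $C$, and a Bernoulli variable $\Delta$ with success probability $p$. If the study ends at time $\tau<\infty$ and $C^\tau=\min(C,\tau)$, the observation is
\begin{equation}\label{data}
(X,A)=\left\{
\begin{array}{lll}
(T,0) & \mbox{if} & T\leq C^\tau \mbox{ and } \Delta=1,\\
(C^\tau,1) & \mbox{if} & C^\tau<T,\\
(C^\tau,2) & \mbox{if} & T\leq C^\tau \mbox{ and } \Delta=0.
\end{array}
\right.
\end{equation}
The values $p=1$ and $p=0$ give right-censored data and current status data. The times $T$ and $C$ are never recorded on the same individual. All that can be learned from a sample is contained in the three measures
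$$
H_k(dt)=\bP(X\in dt,A=k),\qquad k\in\{0,1,2\}.
$$

Bordes \emph{et al.} (2020) built a Cox regression on \eqref{data}, as an explicit alternative to the double censoring approach of Turnbull (1974) and Kim \emph{et al.} (2010). Musta \& Patilea (2026) estimate conditional hazards in the same model, and Li \& Li (2025) combine a right-censored sample with a current status sample. All these works assume that the lifetime is independent of the censoring, given the covariates. Bordes \emph{et al.} regard the latent model as an assumption that the observations cannot confirm or refute.

For $p=1$ this view is justified by the theorem of Tsiatis (1975). The usual remedy is to treat the copula of $(T,C)$ as known; see Zheng \& Klein (1995), Rivest \& Wells (2001) and, for $p=0$, Wang \emph{et al.} (2012). A parametric copula can be identified if the margins are restricted (Schwarz \emph{et al.}, 2013; Czado \& Van Keilegom, 2023; Deresa \& Van Keilegom, 2024). In semi-competing risks both times are recorded on the event $\{T\leq C\}$, and the copula can be fitted to the observed pairs (Fine \emph{et al.}, 2001; Heuchenne \emph{et al.}, 2014). The work closest to ours is that of Tedesco (2026), who identifies and estimates a nonparametric Archimedean generator from right-censored data. His approach uses a covariate that shifts the censoring law but affects neither the lifetime nor the copula.

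Our purpose is to determine what it costs to give up independence in \eqref{data} when $0<p<1$. The margins and the Archimedean generator are three unknown functions, and no covariate is needed. The cost turns out to be a factor of order $\log n$ in the variance. We construct an explicit estimator $\wh F$ of the distribution function $F$ of $T$ such that
$$
\sqrt{n/\log n}\,\{\wh F(t)-F(t)\}\leadsto N(0,V(t)),
$$
we compute $V(t)$, and we prove that no estimator does better in the local asymptotic minimax sense. The gain comes from the observations with $A=2$, which look like the least informative ones. If they are all replaced by the exact lifetimes, then even a statistician who is told the law of $C$ loses a power of $n$.

Our starting point is a functional equation for the generator, solved by iteration towards time zero. Arguments of this kind are known from the identification of mixed proportional hazards models (Elbers \& Ridder, 1982; Abbring \& Ridder, 2015), where identification at time zero typically leads to slow rates (Ishwaran, 1996). The main work here lies in estimating the iterates and in finding the sharp bound. The rate $\sqrt{\log n/n}$, with a constant that depends on the smoothness, also occurs in Wicksell's problem; see Groeneboom \& Jongbloed (1995) and Gili \emph{et al.} (2024).

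Section \ref{sec:model} presents the model and its inversion. The estimators are defined in section \ref{sec:est} and the theorems are stated in section \ref{sec:as}. The proofs are collected in the Appendix.

\section{Dependent censoring and current status lifetimes}\label{sec:model}

\subsection{The latent model}

Let $F$, $G$ and $M$ be the distribution functions of $T$, $C$ and $\min(T,C)$, and put $b=M(\tau)$. The event $\{T=\infty\}$ may have positive probability. By a \emph{generator} we mean a continuously differentiable convex bijection $\Phi:[0,1)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi'(0)=1$.

\vspace{6pt}
\noindent\textbf{A1:} The latent variables satisfy the following conditions.
\begin{itemize}
\item[\textbf{a})] $\Delta$ is independent of $(T,C)$, and $0<p<1$.
\item[\textbf{b})] $F$ and $G$ are continuous and strictly increasing on $[0,\tau]$, vanish at $0$ and are smaller than $1$ at $\tau$. For some generator $\Phi$,
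\begin{equation}\label{copula}
\bP(T>s,C>t)=1-\Phi^{-1}\big(\Phi(F(s))+\Phi(G(t))\big),\qquad s,t\in[0,\tau].
\end{equation}
\end{itemize}

Thus $u\mapsto\Phi(1-u)$ generates the Archimedean survival copula of $(T,C)$. Independence corresponds to $\Phi(x)=-\log(1-x)$. Since \eqref{copula} is unchanged when $\Phi$ is multiplied by a constant, the condition $\Phi'(0)=1$ only requires $\Phi'(0)>0$. It holds for the Clayton, Frank and Ali--Mikhail--Haq families and for every shared frailty with a finite mean. It excludes the Gumbel and Joe families.

\subsection{Inversion formulas}\label{sec:inv}

By \textbf{A1a}), $p=\bP(A=0)/\bP(A\neq1)$. Let $Q_0$, $Q_1$ and $Q_2$ be the restrictions to $[0,\tau)$ of $H_0/p$, $H_1$ and $H_2/(1-p)$, and write $Q_k(t)=Q_k([0,t])$. Then
$$
Q_0(t)=\bP(T\leq t,T\leq C),\quad Q_1(t)=\bP(C\leq t,C<T),\quad Q_2(t)=\bP(T\leq C\leq t).
$$
Hence, on $[0,\tau]$,
\begin{equation}\label{MG}
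M=Q_0+Q_1,\qquad G=Q_1+Q_2 .
\end{equation}
Taking $s=t$ in \eqref{copula} gives the relation used by Fine \emph{et al.} (2001),
\begin{equation}\label{invF}
F=\Phi^{-1}\big(\Phi(M)-\Phi(G)\big).
\end{equation}
Differentiating \eqref{copula} with respect to $G(t)$ and then taking $s=t$ gives, as in Rivest \& Wells (2001), $Q_1(dt)=\{\Phi'(G(t))/\Phi'(M(t))\}G(dt)$. Therefore
\begin{equation}\label{odds}
Q_2(dt)=\omega(t)Q_1(dt),\qquad\text{where}\quad 1+\omega(t)=\frac{\Phi'(M(t))}{\Phi'(G(t))}.
\end{equation}
The continuous function $\omega$ is determined by the law of $(X,A)$. It gives the odds that an individual inspected at time $t$ has already failed.

For $x\in[0,b]$ define
$$
t_0(x)=M^{-1}(x),\qquad t_{k+1}(x)=M^{-1}\big(G(t_k(x))\big),\quad k\geq0 .
$$
Since $G<M$ on $(0,\tau]$, this sequence decreases to $0$. The ratios in \eqref{odds} telescope along it, so that
\begin{equation}\label{invPhi}
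\Phi'(x)=\prod_{k\geq0}\{1+\omega(t_k(x))\},\qquad x\in[0,b].
\end{equation}
Equations \eqref{MG}--\eqref{invPhi} express $\Phi$ on $[0,b]$ and $F$ on $[0,\tau]$ in terms of $H_0,H_1,H_2$. They also show that independence can be checked. Indeed, the joint survival function factorizes on $[0,\tau]^2$ if and only if $1+\omega=(1-G)/(1-M)$, and both sides of this identity are observable.

\subsection{The case with covariates}

Suppose that a covariate $\mathbf Z\in\bR^q$ is observed and that \textbf{A1} holds given $\mathbf Z=\mathbf z$, with $p$, $G$ and $\Phi$ depending on $\mathbf z$ in an arbitrary way. The formulas above identify $F(\cdot\mid\mathbf z)$ for almost every $\mathbf z$. In Cox's model
\begin{equation}\label{cox}
F(t\mid\mathbf z)=1-\exp\{-\Lambda(t)\exp(\beta^\top\mathbf z)\},
\end{equation}
they therefore identify $\beta$, and $\Lambda$ on $[0,\tau]$, as soon as $\Sigma=\mathrm{Var}(\mathbf Z)$ is positive definite.

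\section{Product-limit estimation}\label{sec:est}

\subsection{The case without covariates}\label{sec:est1}

Let $(X_i,A_i)$, $1\leq i\leq n$, be an i.i.d. sample, and let $\wh p=\sum_i\one(A_i=0)/\sum_i\one(A_i\neq1)$. Define $\wh Q_k$, $\wh M$ and $\wh G$ as in section \ref{sec:inv}, with $p$ replaced by $\wh p$ and $H_k$ by its empirical version. For $x\geq0$ let $\wh M^{-1}(x)=\inf\{t\in[0,\tau]:\wh M(t)\geq x\}$, where $\inf\emptyset=\tau$, and put
$$
\wh t_0(x)=\wh M^{-1}(x),\qquad \wh t_{k+1}(x)=\wh M^{-1}\big(\wh G(\wh t_k(x))\big).
$$

We estimate $\omega$ by a histogram whose cells shrink towards the origin, continued by a polynomial close to the origin. Fix an integer $\nu\geq1$, the order of smoothness to be exploited. Let
$$
J=\lceil n^{1/4}\rceil,\qquad s_j=\tau(j/J)^4,\qquad I_j=(s_{j-1},s_j],\qquad 1\leq j\leq J,
$$
and let $a_n=s_{j_0}$ be the smallest grid point not below $n^{-1/(2\nu)}$. Let $\wh\pi$ be the linear combination of $t,\dots,t^{\nu-1}$ that solves
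$$
\int_{[0,a_n]}t^i\{\wh Q_2(dt)-\wh\pi(t)\wh Q_1(dt)\}=0,\qquad 1\leq i\leq\nu-1 .
$$
For $\nu=1$ this means $\wh\pi=0$. With $y_+=\max(y,0)$, set
$$
\wh\omega(t)=\left\{
\begin{array}{ll}
0, & 0\leq t\leq n^{-1/2},\\
\wh\pi(t)_+, & n^{-1/2}<t\leq a_n,\\
\wh Q_2(I_j)/\wh Q_1(I_j), & t\in I_j,\ j_0<j\leq J.
\end{array}\right.
$$
The estimators are the empirical versions of \eqref{invPhi} and \eqref{invF}:
\begin{equation}\label{est}
\wh\Phi(x)=\int_0^x\prod_{k}\{1+\wh\omega(\wh t_k(u))\}\,du,\qquad
\wh F(t)=\wh\Phi^{-1}\Big(\big\{\wh\Phi(\wh M(t))-\wh\Phi(\wh G(t))\big\}_+\Big).
\end{equation}
The product, denoted by $\wh\Phi'(u)$, starts at $k=0$ and stops as soon as $\wh t_k(u)\leq n^{-1/2}$. It is a step function of $u$, so the integral is a finite sum and no optimization is involved. The proofs show that, with probability tending to one, all these quantities are well defined and each product has $O(\log n)$ factors. On the remaining event the estimators may be defined arbitrarily.

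\subsection{The Cox regression case}

Suppose that $\mathbf Z$ takes finitely many values, and compute $\wh F(\cdot\mid\mathbf z)$ from the observations with $\mathbf Z_i=\mathbf z$. Fix a probability measure $\mu$ with compact support in $(0,\tau]$ and put
$$
\wh\eta(\mathbf z)=\int\log\big[-\log\{1-\wh F(t\mid\mathbf z)\}\big]\,\mu(dt).
$$
Let $\wh\beta$ be the slope in the least squares regression, with intercept, of $\wh\eta(\mathbf Z_i)$ on $\mathbf Z_i$, and let
$$
\wh\Lambda(t)=-\frac1n\sum_{i=1}^n\exp(-\wh\beta^\top\mathbf Z_i)\log\{1-\wh F(t\mid\mathbf Z_i)\}.
$$

\section{Asymptotic results}\label{sec:as}

We write $P$ for the law of $(X,A)$, $\bP_n$ for the empirical measure, $\bG_n=\sqrt n(\bP_n-P)$, and
$$
\eps_n=\sqrt{\log n/n}.
$$
Two smoothness conditions are needed, with $\nu$ as in section \ref{sec:est1}.

\begin{itemize}
\item[\textbf{A2:}] $F$ and $G$ belong to $C^{\nu+1}[0,\tau]$, and their densities $f$ and $g$ are positive on $[0,\tau]$.
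\item[\textbf{A3:}] $\Phi$ belongs to $C^{\nu+1}[0,1)$, and $\Phi''>0$ on $[0,1)$.
\end{itemize}

The limit law is described through the map $\sigma=G\circ M^{-1}$ on $[0,b]$ and its iterates $\sigma^k$. Let
$$
\rho=\sigma'(0)=\frac{g(0)}{f(0)+g(0)},\qquad \ell=\log\frac1\rho,\qquad
\kappa(x)=\lim_{k\to\infty}\rho^{-k}\sigma^k(x),\qquad \alpha(x)=\frac{\log\kappa(x)}{\ell}.
$$
The function $\kappa$ is the classical Koenigs linearization of $\sigma$; see Kuczma \emph{et al.} (1990) and Lemma \ref{lem:geo} below. The function $\alpha$ is increasing and satisfies $\alpha\circ\sigma=\alpha-1$. For $x\in[0,b]$ and $t\in[0,\tau]$, define bounded $1$-periodic functions of $v\in\bR$ by
$$
\Psi_x(v)=\sum_{0<u\leq x:\ \alpha(u)-v\in\mathbb Z}\frac{\Phi'(u)}{\alpha'(u)},\qquad
\Gamma_t(v)=\frac{\Psi_{M(t)}(v)-\Psi_{G(t)}(v)-\Psi_{F(t)}(v)}{\Phi'(F(t))}.
$$
Finally, let
\begin{equation}\label{V}
\gamma^2=\frac{\Phi''(0)f(0)}{2\nu(1-p)g(0)\ell^2},\qquad V(t)=\gamma^2\int_0^1\Gamma_t(v)^2dv .
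\end{equation}

\begin{theor}[I.i.d. representation]\label{th:iid}
Under \textbf{A1}--\textbf{A3}, $\sup_{x\in[0,b]}|\wh\Phi'(x)-\Phi'(x)|=\OP(n^{-1/4})$ and
$$
\sup_{x\in[0,b]}\big|\wh\Phi(x)-\Phi(x)-\bP_n\phi_{n,x}\big|=\OP(n^{-1/2}),
$$
where the centered functions $\phi_{n,x}$ are given by \eqref{phi}.
\end{theor}

\begin{theor}[CLT]\label{th:clt}
Under \textbf{A1}--\textbf{A3}, with $W$ a standard Brownian motion,
$$
\eps_n^{-1}\big(\wh\Phi-\Phi,\ \wh F-F\big)\leadsto
\Big(\gamma\int_0^1\Psi_\cdot(v)\,dW(v),\ \gamma\int_0^1\Gamma_\cdot(v)\,dW(v)\Big)
$$
in $\ell^\infty([0,b])\times\ell^\infty([0,\tau])$. For $t\in(0,\tau]$, the variance $V(t)$ is positive whenever $F(t)\notin\{\sigma^k(G(t)):k\geq0\}$, and in particular whenever $F(t)>G(t)$.
\end{theor}

The logarithm has a simple explanation. For small $t$, the number of inspections in $[\rho t,t]$ is of order $nt$, and the number of those with $A=2$ is of order $nt^2$. The odds $\omega$ on this interval are thus estimated with a variance of order $1/n$, however small $t$ is. The product \eqref{invPhi} collects one such error from each of about $\log n/(2\nu\ell)$ intervals.

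Our main result is that this accumulation of errors cannot be avoided. Fix a model $(p,F,G,\Phi)$ satisfying \textbf{A1}--\textbf{A3}. Let $\mathcal U_\delta$ be the set of models $(p_*,F_*,G_*,\Phi_*)$ that satisfy the same assumptions and
$$
|p_*-p|+\|F_*-F\|_{C^{\nu+1}[0,\tau]}+\|G_*-G\|_{C^{\nu+1}[0,\tau]}+\|\Phi_*-\Phi\|_{C^{\nu+1}[0,(1+b)/2]}\leq\delta .
$$
We write $\bP_*$ and $\bE_*$ for probability and expectation under such a model.

\begin{theor}[Exact minimax risk]\label{th:lam}
Let $t\in(0,\tau]$. Let $L:\bR\to[0,\infty)$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $\mathcal N$ be a standard normal variable.
\begin{enumerate}
\item For every $\delta>0$ and every sequence of estimators $\widetilde F_n$,
$$
\liminf_{n\to\infty}\ \sup_{\mathcal U_\delta}\ \bE_*L\big(\eps_n^{-1}\{\widetilde F_n-F_*(t)\}\big)\geq\bE L\big(\sqrt{V(t)}\,\mathcal N\big).
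$$
This remains true if $p$, $G$ and $M$ are known.
\item The estimator \eqref{est} attains the bound:
$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal U_\delta}\ \bE_*L\big(\eps_n^{-1}\{\wh F(t)-F_*(t)\}\big)=\bE L\big(\sqrt{V(t)}\,\mathcal N\big).
$$
\end{enumerate}
\end{theor}

By \eqref{V}, smoothness of order $\nu$ divides the variance by $\nu$ and leaves the rate unchanged. In particular, where $V(t)>0$, no finite order of smoothness makes $F(t)$ estimable at the rate $n^{-1/2}$.

As an example, let $T$ and $C$ be independent exponential variables with rates $\lambda_T$ and $\lambda_C$, the independence being unknown to the statistician. Then $\rho=\lambda_C/(\lambda_T+\lambda_C)$, $\kappa=\Phi$ and $\Psi_x(v)=\ell\,\Phi(x)\rho^{\mathrm{frac}(\alpha(x)-v)}/(1-\rho)$, where $\mathrm{frac}$ is the fractional part. Integration gives
$$
V(t)=\big(\lambda_Tt\,e^{-\lambda_Tt}\big)^2\,\frac{(1-\rho^{d})(1-\rho^{1-d})}{2\nu(1-p)\rho\log(1/\rho)},\qquad d=\mathrm{frac}\Big(\frac{\log(1-\rho)}{\log\rho}\Big).
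$$
This is positive for all but countably many values of $\rho$.

One might think that the observations with $A=2$ are useful only because they reveal $G$ through \eqref{MG}. The next theorem shows that they are worth more than exact knowledge of $G$.

\begin{theor}[Right-censored data with a known censoring law]\label{th:rc}
Let $V(t)>0$ and $\delta>0$. There is $c>0$ such that every sequence of estimators $\widetilde F_n$ based on $n$ copies of $(\min(T,C^\tau),\one(T\leq C^\tau))$ satisfies
$$
\liminf_{n\to\infty}\ \sup_{\mathcal U_\delta\cap\{G_*=G\}}\ \bP_*\big(|\widetilde F_n-F_*(t)|\geq c\,n^{-\nu/(2\nu+1)}\big)\geq1/4 .
$$
\end{theor}

We now return to the regression model.

\begin{cor}[CLT for Cox regression]\label{cor:cox}
Suppose that $\mathbf Z$ takes finitely many values, that $\Sigma$ is positive definite and that \eqref{cox} holds. Suppose also that \textbf{A1}--\textbf{A3} hold given each value $\mathbf z$, with $p$, $G$ and $\Phi$ allowed to depend on $\mathbf z$. Then $\eps_n^{-1}(\wh\beta-\beta,\wh\Lambda-\Lambda)$ converges weakly in $\bR^q\times\ell^\infty([0,\tau])$ to a tight centered Gaussian limit. The limiting covariance matrix of $\eps_n^{-1}(\wh\beta-\beta)$ is
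$$
\Sigma^{-1}\,\bE\big[\upsilon(\mathbf Z)(\mathbf Z-\bE\mathbf Z)(\mathbf Z-\bE\mathbf Z)^\top\big]\,\Sigma^{-1},
$$
where, with $\gamma_{\mathbf z}$ and $\Gamma_{t,\mathbf z}$ computed given $\mathbf Z=\mathbf z$,
$$
\upsilon(\mathbf z)=\gamma_{\mathbf z}^2\int_0^1\Big[\int\frac{\Gamma_{t,\mathbf z}(v)\,\mu(dt)}{\{1-F(t\mid\mathbf z)\}\Lambda(t)\exp(\beta^\top\mathbf z)}\Big]^2dv .
$$
\end{cor}

Confidence intervals do not require an estimate of these variances. If the sample is split into a fixed number $B\geq2$ of equal blocks, the block estimates of $F(t)$, or of a coordinate of $\beta$, are independent and asymptotically normal around the true value. Student's interval with $B-1$ degrees of freedom is thus asymptotically valid whenever the limiting variance is positive (Ibragimov \& M\"uller, 2010).

The remainder in Theorem \ref{th:iid} is smaller than the leading term only by a factor $\sqrt{\log n}$, so $V(t)\eps_n^2$ may be a rough approximation of the variance in moderate samples. We make no optimality claim for $\wh\beta$, and for continuous covariates we have only shown identification.

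\section{Appendix}

\subsection{Notation}

We write $y\lesssim y'$ if $y\leq Ky'$ for a constant $K$ and all large $n$, and $y\asymp y'$ if also $y'\lesssim y$. Constants never depend on $n,j,k,t,u$ or $x$. In sections \ref{sec:pf1} and \ref{sec:pf2} they depend on the model only through upper bounds for the norms that define $\mathcal U_\delta$ and lower bounds for $f$, $g$, $p$ and $1-p$. All the bounds there, including the $\OP$ statements, are thus uniform over $\mathcal U_\delta$ for small $\delta$. The scalar product and the norm of $L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$.

Let $r=\log(1+\omega)$, $\wh r=\log(1+\wh\omega)$ and $\bar\alpha=\alpha\circ M$. Under \textbf{A1}--\textbf{A3}, $M\in C^{\nu+1}[0,\tau]$, $M'>0$ and $M'(0)=f(0)+g(0)$. Moreover $\omega\in C^\nu[0,\tau]$, $\omega(t)\asymp t$ and $\omega'(0)=\Phi''(0)f(0)$. The measures $Q_k$ have the densities
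$$
q_1=\frac{g}{1+\omega}\asymp1,\qquad q_0=M'-q_1=\frac{\Phi'(F)f}{\Phi'(M)}\asymp1,\qquad q_2=g-q_1=\omega q_1 .
$$
The index $j$ always ranges over $j_0<j\leq J$. We have $j_0\gtrsim n^{1/8}$, $a_n\asymp n^{-1/(2\nu)}$ and
$$
s_{j-1}\asymp s_j\asymp j^4/n,\qquad |I_j|\asymp s_j/j\asymp n^{-1/4}s_j^{3/4}.
$$
Let $u_k$ be the inverse of the increasing map $t_k$, and put
$$
D_x(t)=\sum_{k\geq0}\Phi'(u_k(t))u_k'(t)\one(t\leq t_k(x)),\qquad n_j(x)=\#\{k:t_k(x)\in I_j\}.
$$
The function $D_x$ is nonnegative and nondecreasing in $x$. By a change of variables,
\begin{equation}\label{cov}
\sum_{k\geq0}\int_0^x\Phi'(u)\,e(t_k(u))\,du=\int_0^\tau e(t)D_x(t)\,dt
\end{equation}
for every measurable $e$ that is nonnegative or makes the right-hand side absolutely convergent. Finally, let $\bar D_{x,j}$ be the average of $D_x$ over $I_j$, let $\omega_j=Q_2(I_j)/Q_1(I_j)$, and define the centered functions
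\begin{equation}\label{phi}
Y_j=\one(X\in I_j,X<\tau)\Big\{\frac{\one(A=2)}{1-p}-\omega_j\one(A=1)\Big\},\qquad
\phi_{n,x}=\sum_j\frac{|I_j|\bar D_{x,j}}{G(I_j)}\,Y_j .
\end{equation}

\subsection{Proof of Theorem \ref{th:iid}}\label{sec:pf1}

The proof rests on three lemmas. They deal with the sequences $t_k$, with their estimates, and with $\wh\omega$.

\begin{lem}\label{lem:geo}
Under \textbf{A1}--\textbf{A3}:
\begin{enumerate}
\item $\kappa\in C^{\nu+1}[0,b]$, $\kappa(0)=0$, $\kappa'>0$, $\kappa\circ\sigma=\rho\kappa$, and $t_k(x)\asymp\rho^kx$;
\item $D_x(t)\lesssim1/t$, and the oscillation of $D_x$ on $I_j$ is $\lesssim|I_j|/s_j^2+n_j(x)/s_j$;
\item $\ell\,tD_x(t)=\Psi_x(\bar\alpha(t))+O(t)$;
\item for every bounded measurable $1$-periodic $h$ and every $a\in(0,\tau]$,
$$
\int_a^\tau h(\bar\alpha(t))\frac{dt}{t}=\log(1/a)\int_0^1h(v)\,dv+O(\|h\|_\infty).
$$
\end{enumerate}
\end{lem}

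\begin{proof}
We have $\sigma\in C^{\nu+1}[0,b]$, $\sigma'>0$, $\sigma'(0)=\rho<1$ and $\sigma(x)<x$ for $x>0$. Hence $\sup_{x>0}\sigma(x)/x<1$, and
$$
\log\{\rho^{-k}(\sigma^k)'\}=\sum_{i<k}\log\{(\sigma'\circ\sigma^i)/\rho\}
$$
converges uniformly at a geometric rate. So $\rho^{-k}\sigma^k\to\kappa$ in $C^1$, with $\kappa'>0$ and $\kappa\circ\sigma=\rho\kappa$. Suppose that $\rho^{-k}\sigma^k$ is bounded in $C^m$, where $1\leq m\leq\nu$. By the chain rule the $i$th term of the series is $O(\rho^i)$ in $C^m$, so $\rho^{-k}\sigma^k$ converges in $C^{m+1}$. By induction $\kappa\in C^{\nu+1}$. Since $\kappa(M(t_k(x)))=\rho^k\kappa(x)$, part 1 follows.

The same identity gives $u_k(t)=\kappa^{-1}(\rho^{-k}\kappa(M(t)))$. On its domain, $\Phi'(u_k)u_k'$ is therefore $O(\rho^{-k})$, with derivative $O(\rho^{-2k})$. Only indices with $\rho^k\gtrsim t$ contribute to $D_x(t)$. Summing the two geometric series, and adding the jumps at the points $t_k(x)$, proves part 2.

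Next, $\alpha(u_k(t))=\bar\alpha(t)+k$, so $u_k'(t)=\bar\alpha'(t)/\alpha'(u_k(t))$. Thus $D_x(t)/\bar\alpha'(t)$ is the part of the sum defining $\Psi_x(\bar\alpha(t))$ in which $u\geq M(t)$. The other terms have $u=\sigma^i(M(t))$ with $i\geq1$. They add up to $O(t)$, because $1/\alpha'(u)\asymp u$. Finally, $\ell\,t\bar\alpha'(t)=1+O(t)$, since $\kappa\circ M$ is of class $C^2$. This proves part 3, and part 4 follows by the substitution $v=\bar\alpha(t)$.
\end{proof}

Two conventions simplify the next statement. Once $\wh t_k(u)\leq n^{-1/2}$, we continue the sequence with the true map $M^{-1}\circ G$. If $\wh t_0(u)$ and $t_0(u)$ are both at most $n^{-1/2}$, we replace the first by the second. Since $\wh r=0$ on $[0,n^{-1/2}]$, the estimator is unchanged, and $\log\wh\Phi'(u)=\sum_{k\geq0}\wh r(\wh t_k(u))$.

\begin{lem}\label{lem:orb}
For every $\epsilon>0$ and all large $n$, the following holds with probability at least $1-\epsilon$, with constants that depend on $\epsilon$. For all $k\geq0$ and $u\in(0,b]$,
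$$
\wh t_k(u)\asymp\rho^ku,\qquad|\wh t_k(u)-t_k(u)|\lesssim n^{-1/2}t_k(u)^{2/5},
$$
and $\wh t_k(u)\lesssim\rho^k$ for all $u>b$.
\end{lem}

\begin{proof}
For a fixed VC index, the expected supremum of $|\bG_n|$ over a VC class is at most a constant times the $L^2(P)$ norm of an envelope (van der Vaart, 1998, Lemma 19.38). Hence, for each $k$,
$$
\bE\sup_{s\leq t}|\bG_n\one(X\leq s,X<\tau,A=k)|\lesssim t^{1/2}.
$$
Multiply by $t^{-2/5}$, sum over $t=2^{-i}\tau$, and use $\wh p-p=\OP(n^{-1/2})$. We obtain an event of probability at least $1-\epsilon$ on which
\begin{equation}\label{weighted}
|\wh M(t)-M(t)|+|\wh G(t)-G(t)|\lesssim n^{-1/2}t^{2/5},\qquad 0\leq t\leq\tau .
\end{equation}
We work on this event. For $n^{-1/2}\lesssim x\leq b$, evaluate $\wh M$ at those of the points $M^{-1}(x)\pm Kn^{-1/2}x^{2/5}$ that lie in $[0,\tau]$, with $K$ large. Since $M'\gtrsim1$, this gives
$$
|\wh M^{-1}(x)-M^{-1}(x)|\lesssim n^{-1/2}x^{2/5}\lesssim n^{-1/5}x .
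$$
By monotonicity, $t_0(u)\leq n^{-1/2}/2$ then implies $\wh t_0(u)\leq n^{-1/2}$, in which case $\wh t_0(u)=t_0(u)$ by convention. For $n^{-1/2}<t\leq\tau$ we have $\wh G(t)\asymp t$ and $\wh G(t)\leq b$, so that
$$
|\wh M^{-1}(\wh G(t))-M^{-1}(G(t))|\lesssim n^{-1/2}t^{2/5}\leq n^{-1/5}t .
$$

Put $y_k=\kappa(M(\wh t_k(u)))$, and note that $\kappa\circ M$ is bi-Lipschitz and vanishes at $0$. For $u\leq b$, the ratios $y_0/\kappa(u)$ and $y_{k+1}/(\rho y_k)$ are $1+O(n^{-1/5})$. Hence $\wh t_k(u)$ falls below $n^{-1/2}$ after $O(\log n)$ steps, and from then on the ratios equal $1$. It follows that $y_k\asymp\rho^ku$. The same argument gives $y_k\lesssim\rho^k$ for $u>b$. For $u\leq b$ we also have $|y_0-\kappa(u)|\lesssim n^{-1/2}u^{2/5}$ and $|y_{k+1}-\rho y_k|\lesssim n^{-1/2}y_k^{2/5}$. Therefore
$$
|y_k-\rho^k\kappa(u)|\lesssim n^{-1/2}\sum_{i=0}^k\rho^{k-i}(\rho^iu)^{2/5}\lesssim n^{-1/2}(\rho^ku)^{2/5},
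$$
which is the remaining assertion.
\end{proof}

\begin{lem}\label{lem:odds}
Let $|d\wh r|$ be the total variation measure of $\wh r$. Then:
\begin{enumerate}
\item $\sup_{0<t\leq\tau}t^{-1/8}|\wh r(t)-r(t)|=\OP(n^{-1/4})$;
\item $\int s^{-3/5}|d\wh r|(s)=\OP(1)$;
\item $\sup_{x\in[0,b]}\big|\int_0^\tau(\wh r-r)D_x\,dt-\bP_n\phi_{n,x}\big|=\OP(n^{-1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The interval $[0,a_n]$.} Let $\pi$ be the Taylor polynomial of $\omega$ at $0$ of degree $\nu-1$, and write $\wh\pi(t)-\pi(t)=\sum_{m=1}^{\nu-1}c_m(t/a_n)^m$. The $c_m$ solve a linear system with matrix entries $a_n^{-1}\int_{[0,a_n]}(t/a_n)^{i+m}d\wh Q_1$. These converge in probability to the entries $g(0)/(i+m+1)$ of a nonsingular Gram matrix. The right-hand sides are
$$
a_n^{-1}\int_{[0,a_n]}(t/a_n)^i(d\wh Q_2-\pi\,d\wh Q_1).
$$
With $p$ in place of $\wh p$ they have mean $O(a_n^\nu)=O(n^{-1/2})$ and variance $O(1/n)$, because $Q_2(a_n)\lesssim a_n^2$. Using $\wh p$ adds $\OP(n^{-1/2}a_n)$. So $c_m=\OP(n^{-1/2})$. Since $a_n\geq n^{-1/2}$, the Lipschitz constant of $\wh\pi$ on $[0,a_n]$ is $\OP(1)$. Moreover $|\wh r-r|(t)\leq\OP(n^{-1/2})\,t/a_n$ on $(n^{-1/2},a_n]$, while $|\wh r-r|(t)\lesssim t$ on $[0,n^{-1/2}]$. Consequently
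\begin{equation}\label{small}
\sup_{0<t\leq a_n}\frac{|\wh r-r|(t)}{\min(t,n^{-1/2})}=\OP(1),\qquad
\int_0^{a_n}|\wh r-r|\frac{dt}{t}=\OP(n^{-1/2}).
\end{equation}

\emph{The cells.} Let $\xi_j=\bP_nY_j/Q_1(I_j)$ and $\zeta_j=\wh Q_1(I_j)/Q_1(I_j)-1$. We have
\begin{equation}\label{PY}
PY_j^2=Q_2(I_j)/(1-p)+\omega_j^2Q_1(I_j)\lesssim s_j|I_j| .
\end{equation}
Hence $\bE\xi_j^2\lesssim j/n$, and similarly $\bE\zeta_j^2\lesssim j^{-3}$. In particular $\sum_j\bE\zeta_j^2\to0$. We may thus assume that $\max_j|\zeta_j|\leq1/2$ and $|\wh p-p|\leq(1-p)/2$. On $I_j$,
\begin{equation}\label{cell}
\wh\omega=\frac{1-p}{1-\wh p}\Big(\omega_j+\frac{\xi_j}{1+\zeta_j}\Big),\qquad|\omega-\omega_j|\lesssim|I_j| .
\end{equation}

\emph{Part 1.} By \eqref{cell}, $|\wh r-r|\lesssim|I_j|+|\xi_j|+|\wh p-p|s_j$ on $I_j$. Also $\sum_js_j^{-1/4}\bE\xi_j^2\lesssim J^2/n\lesssim n^{-1/2}$, so $\max_js_j^{-1/8}|\xi_j|=\OP(n^{-1/4})$. On $[0,a_n]$ use \eqref{small} and $\min(t,n^{-1/2})\leq n^{-1/4}t^{1/2}$.

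\emph{Part 2.} The interval $(n^{-1/2},a_n)$ contributes $\OP(1)$, by the Lipschitz bound on $\wh\pi$. The jump at $n^{-1/2}$ is $\OP(n^{-1/2})$, and the jump at $a_n$ is at most $\OP(a_n)+O(|\xi_{j_0+1}|)$. By \eqref{cell}, the jump at $s_j$, $j<J$, is $\lesssim|I_j|+|\xi_j|+|\xi_{j+1}|$. It remains to note that $\sum_j|I_j|s_j^{-3/5}\lesssim1$ and
$$
\sum_js_j^{-3/5}\bE|\xi_j|\lesssim n^{1/10}\sum_{j>j_0}j^{-19/10}\lesssim n^{1/10}j_0^{-9/10}\lesssim n^{-1/80}.
$$

\emph{Part 3.} By \eqref{small} and Lemma \ref{lem:geo}, the integral over $[0,a_n]$ is $\OP(n^{-1/2})$ uniformly in $x$. On $I_j$, \eqref{cell} gives
$$
\wh r-r=\frac{\xi_j}{1+\omega_j}+\{\log(1+\omega_j)-r\}+O\big(\xi_j^2+|\xi_j\zeta_j|+|\wh p-p|(s_j+|\xi_j|)\big).
$$
Since $(1+\omega_j)Q_1(I_j)=G(I_j)$, the first term contributes exactly $\bP_n\phi_{n,x}$. The third term contributes $\OP(n^{-1/2})$, because $\int_{I_j}D_x\lesssim1/j$ and
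$$
\sum_j\frac{\bE\xi_j^2+\bE|\xi_j\zeta_j|}{j}\lesssim\frac Jn+n^{-1/2}\sum_jj^{-2},\qquad\sum_j\frac{s_j+\bE|\xi_j|}{j}\lesssim1 .
$$
The second term equals $(\omega_j-\omega)/(1+\omega_j)+O(|I_j|^2)$, so it is $O(|I_j|)$. Its integral over $I_j$ is $O(|I_j|^3)$, because $\int_{I_j}(\omega_j-\omega)q_1\,dt=0$ and $q_1$ is positive and Lipschitz. By part 2 of Lemma \ref{lem:geo}, its total contribution is at most a constant times
$$
\sum_j\Big\{\frac{|I_j|^3}{s_j^2}+n_j(x)\frac{|I_j|^2}{s_j}\Big\}\lesssim n^{-1/2}\Big\{\sum_j|I_j|s_j^{-1/2}+\sum_kt_k(x)^{1/2}\Big\}\lesssim n^{-1/2}.
$$
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iid}]
We work on the event of Lemma \ref{lem:orb}. For $u\in[0,b]$,
$$
|\log\wh\Phi'(u)-\log\Phi'(u)|\leq\sum_k|\wh r-r|(\wh t_k(u))+\sum_k|r(\wh t_k(u))-r(t_k(u))| .
$$
By Lemma \ref{lem:orb} and part 1 of Lemma \ref{lem:odds}, both series are dominated by geometric ones, and their sum is $\OP(n^{-1/4})$ uniformly in $u$. This proves the first assertion. The same bounds, with $r(t)\lesssim t$, give
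\begin{equation}\label{bounded}
1\leq\inf_{u\geq0}\wh\Phi'(u)\leq\sup_{u\geq0}\wh\Phi'(u)=\OP(1).
\end{equation}
Expanding the exponential, we get, uniformly in $x\in[0,b]$,
\begin{equation}\label{lin}
\wh\Phi(x)-\Phi(x)=\sum_k\int_0^x\Phi'(u)\{\wh r(\wh t_k(u))-r(t_k(u))\}\,du+\OP(n^{-1/2}).
\end{equation}

We now replace $\wh t_k$ by $t_k$ in \eqref{lin}. By Lemma \ref{lem:orb}, every point $s$ between $t_k(u)$ and $\wh t_k(u)$ satisfies $|t_k(u)-s|\leq Kn^{-1/2}s^{2/5}$ for a constant $K$. The measure $|d\wh r|$ is carried by $[n^{-1/2},\tau]$, where $Kn^{-1/2}s^{2/5}\leq s/2$. By \eqref{cov} and Fubini's theorem,
\begin{align*}
\sum_k\int_0^b\Phi'(u)|\wh r(\wh t_k(u))-\wh r(t_k(u))|\,du
&\leq\int\!\!\int_0^\tau\one(|t-s|\leq Kn^{-1/2}s^{2/5})D_b(t)\,dt\,|d\wh r|(s)\\
&\lesssim n^{-1/2}\int s^{-3/5}|d\wh r|(s).
\end{align*}
This is $\OP(n^{-1/2})$ by part 2 of Lemma \ref{lem:odds}. By \eqref{cov} again, the right-hand side of \eqref{lin} equals $\int_0^\tau(\wh r-r)D_x\,dt+\OP(n^{-1/2})$. Part 3 of Lemma \ref{lem:odds} concludes the proof.
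\end{proof}

\subsection{Asymptotic normality}\label{sec:pf2}

\begin{proof}[Proof of Theorem \ref{th:clt}]
\emph{Covariances.} The $Y_j$ have disjoint supports, so
$$
P\phi_{n,x}\phi_{n,x'}=\sum_jw_j\,s_j|I_j|\bar D_{x,j}\bar D_{x',j},\qquad w_j=\frac{|I_j|\,PY_j^2}{s_jG(I_j)^2}.
$$
By \eqref{PY} the $w_j$ are bounded, and they tend to $w=\omega'(0)/\{(1-p)g(0)\}$ as $n\to\infty$ and $s_j\to0$. The $j$th term of the sum is $O(1/j)$, so the cells with $s_j$ above any fixed level contribute $O(1)$. Replacing every $w_j$ by $w$ therefore changes the sum by $o(\log n)$. By part 2 of Lemma \ref{lem:geo},
$$
s_j|I_j|\bar D_{x,j}\bar D_{x',j}=\int_{I_j}tD_x(t)D_{x'}(t)\,dt+O\big(j^{-2}+n_j(x)/j\big),
$$
and these errors add up to $O(\log n/j_0)$. By parts 3 and 4 of the same lemma,
$$
\int_{a_n}^\tau tD_x(t)D_{x'}(t)\,dt=\ell^{-2}\log(1/a_n)\langle\Psi_x,\Psi_{x'}\rangle+O(1).
$$
Since $\log(1/a_n)=\log n/(2\nu)+O(1)$ and $\gamma^2=w/(2\nu\ell^2)$, we obtain, uniformly in $x$ and $x'$,
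\begin{equation}\label{covlim}
P\phi_{n,x}\phi_{n,x'}/\log n=\gamma^2\langle\Psi_x,\Psi_{x'}\rangle+o(1).
\end{equation}

\emph{Weak convergence of $\wh\Phi$.} We apply Theorem 19.28 of van der Vaart (1998) to the classes $\{\phi_{n,x}/\sqrt{\log n}:x\in[0,b]\}$. It states that the empirical process converges weakly to a tight Gaussian process under four conditions: the covariances converge, the envelopes have bounded second moments and satisfy Lindeberg's condition, the classes are asymptotically $L^2(P)$-equicontinuous in $x$, and their bracketing integrals over $[0,\delta_n]$ tend to $0$ whenever $\delta_n\downarrow0$.

The first condition is \eqref{covlim}. At each sample point, $\phi_{n,x}$ is monotone in $x$ and $\phi_{n,0}=0$. Hence $|\phi_{n,b}|/\sqrt{\log n}$ is an envelope. Its second moment is bounded by \eqref{covlim}, and
\begin{equation}\label{lindeberg}
|\phi_{n,b}|/\sqrt{\log n}\lesssim1/(a_n\sqrt{\log n})=o(\sqrt n),
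\end{equation}
which gives Lindeberg's condition. For $x<x'$, the bound $s_j\bar D_{x',j}\lesssim1$ and \eqref{cov} give
$$
P(\phi_{n,x'}-\phi_{n,x})^2\lesssim\int_{a_n}^\tau(D_{x'}-D_x)\,dt=\int_x^{x'}\Phi'(u)\,\#\{k:t_k(u)>a_n\}\,du\lesssim(x'-x)\log n .
$$
This is the equicontinuity. Together with monotonicity in $x$, it also shows that $O(\epsilon^{-2})$ brackets of size $\epsilon$ cover each class. So the four conditions hold. By Theorem \ref{th:iid}, $\eps_n^{-1}(\wh\Phi-\Phi)$ has the stated limit.

\emph{Weak convergence of $\wh F$.} Let $E_n=\wh\Phi-\Phi$. By \eqref{weighted}, \eqref{bounded} and $\wh\Phi(M)\geq\wh\Phi(G)$, we have $\wh\Phi(\wh F)=\wh\Phi(M)-\wh\Phi(G)+\OP(n^{-1/2})$ uniformly on $[0,\tau]$. By \eqref{invF},
$$
\wh\Phi(\wh F)-\wh\Phi(F)=E_n(M)-E_n(G)-E_n(F)+\OP(n^{-1/2}).
$$
Since $\wh\Phi'\geq1$, it follows that $\wh F-F=\OP(\eps_n)$. As $F(\tau)<b$, Theorem \ref{th:iid} shows that the left-hand side equals $\{\Phi'(F)+\OP(n^{-1/4})\}(\wh F-F)$. Hence, uniformly on $[0,\tau]$,
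\begin{equation}\label{linF}
\wh F-F=\frac{E_n(M)-E_n(G)-E_n(F)}{\Phi'(F)}+\OP(n^{-1/2}).
\end{equation}
The joint convergence follows by the continuous mapping theorem.

\emph{Positivity.} For $x>0$ the function $\Psi_x$ is continuous except at the points of $\alpha(x)+\mathbb Z$, where it has a jump of size $\Phi'(x)/\alpha'(x)>0$. We have $\alpha(G(t))=\alpha(M(t))-1$ and $F(t)<M(t)$. If $F(t)\notin\{\sigma^k(G(t)):k\geq0\}$, then $\alpha(F(t))-\alpha(M(t))$ is not an integer. So $\Gamma_t$ has a jump at $\alpha(F(t))$, and $\|\Gamma_t\|_2>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cox}]
Given the $\mathbf Z_i$, the strata are independent samples of sizes $n_{\mathbf z}$, and almost surely $n_{\mathbf z}/n\to\bP(\mathbf Z=\mathbf z)$. Let $\eta(\mathbf z)=\int\log\Lambda\,d\mu+\beta^\top\mathbf z$. By Theorem \ref{th:clt} and the delta method, the variables $\eps_n^{-1}\{\wh\eta(\mathbf z)-\eta(\mathbf z)\}$ are asymptotically independent and centered normal, with variances $\upsilon(\mathbf z)/\bP(\mathbf Z=\mathbf z)$. If $\bar{\mathbf Z}$ and $\wh\Sigma$ are the empirical mean and covariance of the $\mathbf Z_i$, then
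$$
\wh\beta-\beta=\wh\Sigma^{-1}\sum_{\mathbf z}\frac{n_{\mathbf z}}n(\mathbf z-\bar{\mathbf Z})\{\wh\eta(\mathbf z)-\eta(\mathbf z)\},
$$
which gives the stated covariance. Each summand in the definition of $\wh\Lambda(t)$ is a smooth function of $(\wh\beta,\wh F(t\mid\mathbf Z_i))$, and the average equals $\Lambda(t)$ at the true values. A second application of the delta method gives the joint convergence.
\end{proof}

\subsection{Minimax bounds}

\begin{proof}[Proof of Theorem \ref{th:lam}]
\emph{Attainment.} By a diagonal argument it suffices to prove that $\eps_n^{-1}\{\wh F(t)-F_n(t)\}\leadsto N(0,V(t))$ under every sequence of models $(p_n,F_n,G_n,\Phi_n)\in\mathcal U_{\delta_n}$ with $\delta_n\to0$. Theorem \ref{th:iid} and \eqref{lindeberg} hold along such a sequence, since their constants are uniform. So does \eqref{covlim}, with $\gamma$ and $\Psi$ those of the $n$th model. Indeed, the functions $\omega$ converge in $C^1$, so the convergence $w_j\to w$ is uniform along the sequence. Thus $E_n=\OP(\eps_n)$ at the three points $M_n(t)$, $G_n(t)$ and $F_n(t)$, which is all that the derivation of \eqref{linF} at the point $t$ requires.

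The series for $\log\kappa'$ in Lemma \ref{lem:geo} is dominated uniformly along the sequence, so the functions $\kappa$ converge in $C^1$ on compact subsets of $[0,b)$. Hence the functions $\Gamma_t$ converge boundedly almost everywhere, and the variances converge to $V(t)$. The Lindeberg--Feller theorem now gives part 2.

\emph{A submodel.} Adding to $\log\Phi'$ a periodic function of $\alpha$ leaves the ratio in \eqref{odds} unchanged, but destroys the smoothness of $\Phi$ at $0$. We therefore switch such a perturbation on slowly. Let $h\neq0$ be smooth and $1$-periodic. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$, $0\leq\chi'\leq1$, and $\chi'=1$ on $[1,\infty)$. Put $x_n=n^{-1/(2\nu)}$, $N_n=\log n/(2\nu\ell)$ and
$$
\Theta_n(x)=N_n^{-1}h(\alpha(x))\,\chi\big(\alpha(x)-\alpha(x_n)\big),\qquad0<x\leq b,\qquad\Theta_n(0)=0 .
$$
Since $\alpha(x)=\ell^{-1}\log x+O(1)$, the $\Theta_n$ are uniformly bounded and converge pointwise on $(0,b]$ to $h\circ\alpha$. For $1\leq i\leq\nu$ we have $|\alpha^{(i)}(x)|\lesssim x^{-i}$, and hence
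$$
|\Theta_n^{(i)}(x)|\lesssim N_n^{-1}x^{-i}\{1+\log(x/x_n)\}\one(x\geq x_n)\lesssim N_n^{-1}x_n^{-\nu}=\sqrt n/N_n .
$$
So $\eps_n\|\Theta_n\|_{C^\nu}\lesssim(\log n)^{-1/2}$. Extend $\Theta_n$ beyond $b$ by its Taylor polynomial of degree $\nu$ at $b$, multiplied by a fixed smooth cutoff that equals $1$ near $b$ and vanishes beyond $(1+b)/2$. The bound is preserved. For $\theta\in\bR$ define
$$
\Phi_{n,\theta}(x)=\int_0^x\Phi'(u)\exp\{\theta\eps_n\Theta_n(u)\}\,du,\qquad
F_{n,\theta}=\Phi_{n,\theta}^{-1}\big(\Phi_{n,\theta}(M)-\Phi_{n,\theta}(G)\big).
$$
Then $\Phi_{n,\theta}\to\Phi$ in $C^{\nu+1}[0,(1+b)/2]$, and therefore $F_{n,\theta}\to F$ in $C^{\nu+1}[0,\tau]$. For large $n$, $\Phi_{n,\theta}$ is a generator with a positive second derivative, so it defines a copula. Thus $(p,F_{n,\theta},G,\Phi_{n,\theta})\in\mathcal U_\delta$. In this model $p$, $G$ and $M$ do not depend on $\theta$.

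By dominated convergence and the substitution $v=\alpha(u)$,
$$
\eps_n^{-1}\{\Phi_{n,\theta}(x)-\Phi(x)\}\to\theta\int_0^x\Phi'(u)h(\alpha(u))\,du=\theta\langle\Psi_x,h\rangle,\qquad x\in[0,b].
$$
The computation that led to \eqref{linF} then gives
\begin{equation}\label{deriv}
\eps_n^{-1}\{F_{n,\theta}(t)-F(t)\}\to\theta\langle\Gamma_t,h\rangle .
\end{equation}

\emph{Local asymptotic normality.} On $\{X<\tau\}$ the law of $(X,A)$ has the densities $pq_0$, $q_1$ and $(1-p)q_2$. Its atoms at $(\tau,1)$ and $(\tau,2)$ have the masses $1-M(\tau)$ and $(1-p)\{M(\tau)-G(\tau)\}$, which do not depend on $\theta$. In the submodel $q_1$ becomes $q_1\exp(-\theta\eps_ne_n)$, where $e_n=\Theta_n\circ M-\Theta_n\circ G$, while $q_0+q_1$ and $q_1+q_2$ stay fixed. Since $\alpha\circ G=\bar\alpha-1$,
$$
e_n=N_n^{-1}h(\bar\alpha)\big\{\chi(\bar\alpha-\alpha(x_n))-\chi(\bar\alpha-\alpha(x_n)-1)\big\}.
$$
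At time $s$ the factor in braces lies in $[0,1]$. It vanishes if $M(s)\leq x_n$ and equals $1$ if $s\geq Kx_n$, for a constant $K$. The likelihood ratio of one observation is $1+\theta U_n+U_n'$, where
$$
U_n=\eps_nq_1(X)e_n(X)\Big\{\frac{\one(A=0)}{q_0(X)}-\frac{\one(A=1)}{q_1(X)}+\frac{\one(A=2)}{q_2(X)}\Big\}\one(X<\tau),
$$
$PU_n=PU_n'=0$ and $|U_n'|\lesssim\eps_n|U_n|$. We have $|U_n|\lesssim\eps_n/(N_nx_n)\to0$. Moreover $s\,q_1(s)^2/q_2(s)\to g(0)/\omega'(0)$ as $s\to0$. By part 4 of Lemma \ref{lem:geo},
\begin{align*}
nPU_n^2&=\log n\,\Big\{(1-p)\int_0^\tau\frac{q_1^2e_n^2}{q_2}\,ds+O(N_n^{-2})\Big\}\\
&=\frac{(1-p)g(0)}{\omega'(0)}\,\frac{\log n\,\log(1/x_n)}{N_n^2}\,\|h\|_2^2+o(1)\ \longrightarrow\ \mathcal I:=\frac{\|h\|_2^2}{\gamma^2}.
\end{align*}
Since $U_n$ tends to $0$ uniformly, $n\bP_nU_n\leadsto N(0,\mathcal I)$ and $n\bP_nU_n^2\to\mathcal I$ in probability. A Taylor expansion shows that the log-likelihood ratio of the sample is $\theta\,n\bP_nU_n-\theta^2\mathcal I/2+o_{\bP}(1)$.

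\emph{Conclusion.} We use the H\'ajek--Le Cam theorem (van der Vaart \& Wellner, 1996, Theorem 3.11.5). It states that, if the log-likelihood ratio has this expansion and the normalized parameter converges to $\theta\dot F$, then the asymptotic maximal risk over finite sets of $\theta$ has supremum at least $\bE L(\dot F\,\mathcal I^{-1/2}\mathcal N)$. By \eqref{deriv}, the limit inferior in part 1 is therefore at least
$$
\bE L\big(\gamma\langle\Gamma_t,h\rangle\|h\|_2^{-1}\mathcal N\big).
$$
Smooth periodic functions are dense in $L^2[0,1]$, so the supremum over $h$ equals $\bE L(\sqrt{V(t)}\,\mathcal N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rc}]
Choose a smooth $1$-periodic $h$ with $\langle\Gamma_t,h\rangle\neq0$. Repeat the construction above with $x_n=n^{-1/(2\nu+1)}$, with $x_n^\nu$ in place of $\eps_n$, and with
$$
\Theta_n(x)=h(\alpha(x))\,\chi'\big(\alpha(x)-\alpha(x_n)\big).
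$$
Now $x_n^\nu\|\Theta_n\|_{C^\nu}\lesssim1$, so the perturbed model lies in $\mathcal U_\delta$ for a small fixed $\theta>0$. Again $\Theta_n\to h\circ\alpha$ boundedly, so
$$
F_{n,\theta}(t)-F(t)=\theta x_n^\nu\{\langle\Gamma_t,h\rangle+o(1)\}.
$$
The function $e_n$ is now bounded and vanishes outside $[0,Kx_n]$. A right-censored observation has the densities $q_0$ and $q_1$ on $(0,\tau)$, both bounded away from $0$, and an atom of mass $1-M(\tau)$. The $\chi^2$ divergence between the two laws of one observation is thus $\lesssim\theta^2x_n^{2\nu+1}=\theta^2/n$. For small $\theta$, the total variation distance between the laws of the two samples is at most $1/2$. Hence, under one of the two models, any estimator errs by at least $|F_{n,\theta}(t)-F(t)|/2$ with probability at least $1/4$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
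\item Abbring, J.H. \& Ridder, G. (2015). Regular variation and the identification of generalized accelerated failure-time models. \emph{Econometric Theory} 31, 1229--1248.
\item Bordes, L., Pardo, M.C., Paroissin, C. \& Patilea, V. (2020). Modified Cox regression with current status data. arXiv:2002.10412.
\item Czado, C. \& Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110, 721--738.
\item Deresa, N.W. \& Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. \emph{J. Amer. Statist. Assoc.} 119, 1044--1054.
\item Elbers, C. \& Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econom. Stud.} 49, 403--409.
\item Fine, J.P., Jiang, H. \& Chappell, R. (2001). On semi-competing risks data. \emph{Biometrika} 88, 907--919.
\item Gili, F., Jongbloed, G. \& van der Vaart, A. (2024). Adaptive and efficient isotonic estimation in Wicksell's problem. \emph{J. Nonparametr. Stat.}
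\item Groeneboom, P. \& Jongbloed, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. \emph{Ann. Statist.} 23, 1518--1542.
\item Heuchenne, C., Laurent, S., Legrand, C. \& Van Keilegom, I. (2014). Likelihood-based inference for semi-competing risks. \emph{Comm. Statist. Simulation Comput.} 43, 1112--1132.
\item Ibragimov, R. \& M\"uller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
\item Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Ann. Statist.} 24, 1572--1585.
\item Kim, Y., Kim, B. \& Jang, W. (2010). Asymptotic properties of the maximum likelihood estimator for the proportional hazards model with doubly censored data. \emph{J. Multivariate Anal.} 101, 1339--1351.
\item Kuczma, M., Choczewski, B. \& Ger, R. (1990). \emph{Iterative Functional Equations}. Cambridge University Press.
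\item Li, X. \& Li, S. (2025). Efficient inference for time-to-event outcomes by integrating right-censored and current status data. arXiv:2508.10357.
\item Musta, E. \& Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.
\item Patilea, V. \& Rolin, J.-M. (2006). Product-limit estimators of the survival function for two modified forms of current-status data. \emph{Bernoulli} 12, 801--819.
\item Rivest, L.-P. \& Wells, M.T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. \emph{J. Multivariate Anal.} 79, 138--155.
\item Schwarz, M., Jongbloed, G. \& Van Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. \emph{Canad. J. Statist.} 41, 291--303.
\item Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
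\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.
\item Turnbull, B.W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. \emph{J. Amer. Statist. Assoc.} 69, 169--173.
\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A.W. \& Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, C., Sun, J., Sun, L., Zhou, J. \& Wang, D. (2012). Nonparametric estimation of current status data with dependent censoring. \emph{Lifetime Data Anal.} 18, 434--445.
\item Zheng, M. \& Klein, J.P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.
\end{list}

\end{document}
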